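# Size-Independent Landscape Guarantees for Quaternion Pose Graph Optimization and Rotation Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable solvers for pose graph optimization (PGO) are local, and known guarantees on local minima deteriorate polynomially with the size of a poorly connected graph. In this paper, we prove guarantees for the unit-quaternion model that do not depend on the graph. For rotation averaging with arbitrary measurements, every second-order critical point costs at most 9 times the optimum, and 9 is best possible. Under random noise of level $\sigma$, the factor improves to $1+\tilde O(\sigma)$ on every connected graph whose average degree is bounded away from 2 from above. This bound, and a constant-factor bound for arbitrary noise, also hold for PGO under a condition on the radius of the map. Furthermore, rotation averaging has no spurious local minima when the effective resistances and the edge variances are at most $c/\log n$. On the three-dimensional grid with $n$ vertices, we show that spurious minima appear at $\sigma\asymp(\log n)^{-1/2}$, and that beyond this level the worst one exceeds the optimum by $ne^{-\Theta(1/\sigma^2)}$.

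## 1 Introduction

Pose graph optimization recovers $n$ poses from $m$ noisy relative measurements. Its rotational part is called rotation averaging. Chen, Cui, Han and Qi (2026) write PGO in unit quaternions and solve it by a Riemannian ADMM (PRADMM), whose work per vertex and iteration does not grow with a sparse graph. They prove that bounded iterates converge to a stationary point.

However, a solver scales only if the quality of its output also survives the growth of the graph. Existing landscape theorems compare the noise with a spectral gap, which vanishes polynomially on typical pose graphs. We show that the quaternion model does not need a spectral gap. Its local minima are close to optimal on all graphs, with no rank relaxation and no initialization.

### 1.1 Related Work

**Pose graph optimization.** SE-Sync (Rosen et al. 2019) finds the global optimum through a semidefinite relaxation when the noise is below a graph-dependent threshold. For planar PGO, Ding et al. (2026) prove uniqueness of the local minimizer within a basin, under a spectral-gap condition. Abbe et al. (2018) show that rotations on three-dimensional grids can be estimated at constant noise, using an estimator other than least squares.

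**Synchronization landscapes.** Noiseless synchronization on spheres of dimension at least two has no spurious minima on any connected graph (Markdahl, Thunberg and Gonçalves 2018). The same statement fails for rotation matrices, already on long cycles.

The closest work to ours is McRae and Boumal (2024). For rank-relaxed orthogonal synchronization, they exclude spurious minima when the noise matrix has norm $O(\lambda_2/\sqrt n)$, where $\lambda_2$ is the spectral gap. They observe that this appears pessimistic for independent noise. Ling (2023, 2026) gives criteria based on the condition number of a dual certificate, which grows polynomially on grids. Mei et al. (2017) bound the suboptimality of local optima by a fraction of the range of the objective, which does not shrink with the noise.

| Result | Problem | Conclusion for second-order critical points | Noise allowed on the 3D grid |
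|---|---|---|---|
| McRae–Boumal, Thm. 3 | relaxed rotations | globally optimal | $\sigma\lesssim n^{-7/6}$ |
| McRae–Boumal, Thm. 5 | relaxed rotations | correlated with the truth | $\sigma\lesssim n^{-2/3}$ |
| Theorem 1 | rotations, PGO† | constant factor | arbitrary |
| Theorem 2 | rotations, PGO† | factor $1+\tilde O(\sigma)$ | small constant |
| Theorems 3 and 4 | rotations | globally optimal | $\sigma\lesssim(\log n)^{-1/2}$, optimal order |

*Table 1: Landscape guarantees. The symbol † marks a condition on the map radius.*

**Harmonic maps and gauge fixing.** Our test directions come from the theory of harmonic maps into spheres (Leung 1982; Schoen and Uhlenbeck 1984). Versions of them underlie the landscape results above. Our two examples are discrete relatives of $SU(2)$ gauge fields studied by van Baal and Hari Dass (1992) and by Gribov (1978).

### 1.2 Main Contributions

- We determine the exact worst-case ratio between a local and a global minimum of quaternion rotation averaging. It equals 9 (Theorem 1).
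- Under the noise model of Chen et al., we show that all second-order critical points are asymptotically optimal as the noise decreases, uniformly over all connected graphs (Theorem 2). This covers PGO on maps of bounded radius.
- We exclude spurious minima of rotation averaging under an effective-resistance condition (Theorem 3). On the cube, this condition is necessary up to a constant, and we determine how bad the local minima are when it fails (Theorem 4).

## 2 Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ vertices and $m$ oriented edges. Let $\mathbb U$ be the sphere of unit quaternions, and let $R(q)$ be the rotation $v\mapsto qvq^*$. An edge $e=(i,j)$ carries measurements $q_{ij}\in\mathbb U$, $t_{ij}\in\mathbb R^3$ and weights $\kappa_e>0$, $\tau_e\ge0$. The isotropic form of the model of Chen et al. is

$$
\min_{q\in\mathbb U^n,\;t\in\mathbb R^{3n}}F(q,t)=\underbrace{\sum_{e}\kappa_e|q_j-q_iq_{ij}|^2}_{g(q)}+\underbrace{\sum_e\tau_e|t_j-t_i-R(q_i)t_{ij}|^2}_{f(q,t)}. \tag{1}
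$$

Rotation averaging is the case $\tau\equiv0$.

A *second-order critical point* (SOCP) has zero Riemannian gradient and positive semidefinite Riemannian Hessian. Every local minimizer is an SOCP. We write $F^*$ and $g^*$ for optimal values, and set

$$
\Gamma=\sup\{F(q,t)-F^*:(q,t)\text{ is an SOCP}\}.
$$

Results on random noise use their generative model.

**Assumption 1.** There are true poses $(q^\circ,t^\circ)$ such that

$$
q_{ij}=q_i^{\circ*}q_j^\circ r_e,\qquad t_{ij}=R(q_i^\circ)^\top(t_j^\circ-t_i^\circ)+\mathcal N(0,\tau_e^{-1}I_3).
$$

All noises are independent, and $r_e$ has the von Mises–Fisher (vMF) density proportional to $\exp(\kappa_e\operatorname{Re}r)$. Translations are omitted when $\tau\equiv0$.

As in that model, the quaternion measurements include their signs. For equal weights, the noise level is $\sigma=\kappa^{-1/2}$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

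## 3 Second-Order Test

### 3.1 Reformulation via a Reference Configuration

For a function $\varphi$ on $\mathcal V$, write $\nabla_e\varphi=\varphi_j-\varphi_i$ and $D(\varphi)=\sum_e\kappa_e|\nabla_e\varphi|^2$. Fix any reference poses $(p,s)$, with residuals

$$
b_e=p_iq_{ij}p_j^*,\qquad a_e=s_j-s_i-R(p_i)t_{ij}.
$$

Introduce coordinates $(z,x)$ by $q_i=z_ip_i$ and $t_i=Z_is_i+x_i$, where $Z_i=R(z_i)$. Put $W_e=z_i^*z_j$, so that $|W_e-1|=|\nabla_ez|$. Then

$$
F(q,t)=\sum_e\kappa_e|W_e-b_e|^2+\sum_e\tau_e|\nabla_ex+(\nabla_eZ)s_j+Z_ia_e|^2. \tag{2}
$$

### 3.2 Averaged Second Variation

For $h\in\{1,\mathbf i,\mathbf j,\mathbf k\}$, move every $z_i$ along the geodesic with initial velocity $h-\langle h,z_i\rangle z_i$, keeping $x$ fixed. Let $\mathcal L$ denote half the sum of the four second derivatives at time zero. At an SOCP we have $\mathcal LF\ge0$ for every reference configuration.

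**Lemma 1.** We have $\mathcal LW_e=-2(W_e-1)-\frac12|\nabla_ez|^2W_e$. Consequently,

$$
\mathcal Lg\le2\big(g(p)-g(q)\big)+D(z),\qquad \mathcal LD(z)\le-D(z). \tag{3}
$$

The coefficients 2 and 1 in (3) leave a margin that is the same on every graph. Each upper bound below uses this margin with a different reference.

## 4 Landscape Analysis

### 4.1 Arbitrary Noise

**Theorem 1.** Let the graph, the weights and the measurements be arbitrary.

1. Every SOCP of rotation averaging satisfies $g(q)\le9g^*$.
2. For every $\varepsilon>0$, some instance with all $|q_{ij}-1|<\varepsilon$ has a local minimizer with $g(q)>(9-\varepsilon)g^*$.
3. Every SOCP of (1) satisfies $F(q,t)\le CF(p,s)$ for every $(p,s)$ such that $\tau_e\max_i|s_i|^2\le c\kappa_e$ on all edges.

**Remark 1.** The radius condition cannot be dropped. Take five poses, with all rotation measurements equal to 1, and with $t_{0k}=e_k$ and $t_{k4}=-e_k$ for the standard basis $e_1,e_2,e_3$. Then $F^*=0$.

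Fix pose 0 at the identity. The zero set of $f$ consists of two disjoint compact pieces, on which $t_4=0$ and $t_4=\frac23(1,1,1)$, respectively. For small $\kappa/\tau$, a neighborhood of the second piece contains a local minimizer of $F$, and its cost is positive.

### 4.2 Random Noise on Every Graph

Call an edge function $y$ a *circulation* if $\sum_ey_e\nabla_e\varphi=0$ for all $\varphi$. To first order, the residual forces and torques of the least-squares solution are Gaussian circulations. The next lemma shows that they interact weakly with bounded deformations, on any graph.

**Lemma 2.** Use unit weights, and fix $\delta\in(0,1)$ and $C_0\ge1$. Let $\alpha=\sigma y+\alpha'$, where $y$ is a real centered Gaussian circulation with covariance at most $C_0I$, and $\mathbb E\|\alpha'\|^2\le C_0\sigma^3m$. For $\sigma\le\sigma_0(\delta,C_0)$, there is a random $X\ge0$ with

$$
\mathbb EX\le C(\delta,C_0)\,\sigma^3m\log^{3/2}(1/\sigma)
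$$

such that, for all $\varphi:\mathcal V\to[-1,1]$ and $\psi:\mathcal V\to\mathbb R$,

$$
\Big|\sum_e\alpha_e\varphi_i\nabla_e\psi\Big|+\sum_e|\alpha_e||\nabla_e\varphi||\nabla_e\psi|\le\delta\big(D(\varphi)+D(\psi)\big)+X.
$$

**Theorem 2.** Suppose that Assumption 1 holds with $\kappa_e=\kappa\ge C$ and $\tau_e=\tau\ge0$. Suppose that the true positions lie in a ball of radius $\rho$, where $\tau\rho^2\le c\kappa$. Then, on every connected graph,

$$
\mathbb E\Gamma\le Cm\,\kappa^{-1/2}\log^{3/2}\kappa. \tag{4}
$$

The same bound holds for the expected supremum, over pairs of SOCPs, of

$$
\sum_e\kappa|q_i^*q_j-q_i'^*q_j'|^2+\tau|R(q_i)^\top\nabla_et-R(q_i')^\top\nabla_et'|^2. \tag{5}
$$

Moreover, $\mathbb EF^*=d(m-n+1)+O(m\kappa^{-1/4})$, where $d=6$ if $\tau>0$ and $d=3$ if $\tau=0$.

**Remark 2.** Fix $\beta>0$. For $m\ge(1+\beta)n$ and small $\sigma$, we obtain $\mathbb E\Gamma/\mathbb EF^*=O_\beta(\sigma\log^{3/2}(1/\sigma))$. By (5), all SOCPs also have nearly the same relative poses as the maximum likelihood estimate. No assumption is made on size, degrees or expansion.

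### 4.3 Exact Global Optimality

We now take $\tau\equiv0$. Let $R_{\rm eff}$ be the largest effective resistance between two vertices for the conductances $\kappa_e$, and put $\eta=R_{\rm eff}+\max_e\kappa_e^{-1}$.

**Lemma 3.** Suppose that Assumption 1 holds and $\eta\log n\le c$. With probability at least $1-e^{-c/\eta}$, there is $p\in\mathbb U^n$ such that

$$
g(zp)-g(p)\ge\tfrac34D(z)\qquad\text{for all }z\in\mathbb U^n. \tag{6}
$$

At an SOCP, (3) and (6) give $\frac32D(z)\le D(z)$, so $z$ is constant. This proves the following theorem.

**Theorem 3.** Under the hypotheses of Lemma 3, with probability at least $1-e^{-c/\eta}$, rotation averaging has exactly one SOCP up to a common left factor, namely the maximum likelihood estimate.

**Remark 3.** The gradient flow of $g$ converges to an SOCP from almost every starting point, by the argument in McRae and Boumal (2024, Section 1.2). It therefore attains our bounds for rotation averaging without initialization. For PRADMM, our results apply to limits with positive semidefinite Hessian. We do not prove that PRADMM avoids saddles.

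## 5 The Cube Benchmark

The cube benchmark with all nearest-neighbor loop closures is the three-dimensional grid. There $\eta\le C/\kappa$, so Theorem 3 applies when $\kappa\ge C\log n$. To prove the converse, we exhibit a local noise pattern with two stable states.

View $\Lambda=(\mathbb Z+\frac12)^3$ as a set of pure quaternions, with unit edge weights. Call $\{\pm\frac12\}^3$ the *core*. Give each of its twelve edges $(x,y)$ the measurement

$$
r^\omega_{xy}=\cos\omega\,\frac{y\times x}{|y\times x|}+\sin\omega\,(y-x), \tag{7}
$$

and give all other edges the measurement 1. Let $E_\omega(q)$ be the resulting cost of $q:\Lambda\to\mathbb U$, and define

$$
\chi(q)=\sum_{\text{core edges}}\langle q_y,q_x(y-x)\rangle .
$$

Both are invariant under a common left factor.

**Lemma 4.** Let $e_+,e_-,e_0$ be the infima of $E_\omega$ on $\{\chi>0\}$, $\{\chi<0\}$ and $\{\chi=0\}$. For small $\omega>0$, we have $e_+<e_-<e_0$.

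Next we show that the rest of the graph cannot destroy this barrier. Let $Q_r=\Lambda\cap[-r,r]^3$, and let $D(q;A)$ be the unit-weight energy of the edges inside $A$.

**Lemma 5.** Let $L\ge2$. Suppose that $q:Q_L\to\mathbb U$ satisfies $D(q;Q_L)\le D(q';Q_L)+200$ for every $q':Q_L\to\mathbb U$ that agrees with $q$ outside $Q_{L-1}$. Then $D(q;Q_{c\sqrt L})\le C$.

**Theorem 4.** Consider rotation averaging on the cubic grid with $n$ vertices, under Assumption 1 with $\kappa_e=\kappa\ge1$.

1. If $n\le e^{c\kappa}$, then with probability at least $1-e^{-c\kappa}$ every SOCP is globally optimal.
2. For every $n$, we have $\mathbb E\Gamma\le Ce^{-c\kappa}n$.
3. If $N:=e^{-C\kappa}n\ge1$, then with probability at least $1-e^{-N}$ there are at least $2^N$ inequivalent local minimizers, and one of them costs at least $g^*+N$.

## 6 Conclusion

In quaternion rotation averaging, local minima are within a factor 9 of optimal for arbitrary data, and their excess cost per edge vanishes uniformly as random noise decreases. Analogous bounds hold for PGO on maps of bounded radius. On the cube, exact optimality of all local minima lasts until the graph is exponentially large in $1/\sigma^2$.

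We have not proved Theorems 3 and 4 with translations, and we do not know whether the rate in (4) is optimal. At constant noise our bounds control costs and relative poses along edges. The accuracy of local minima between very distant vertices remains open.

# Appendix

Appendix A collects notation and cited results. Appendix B proves the results of Sections 3 and 4. Appendix C proves those of Section 5.

## A Notation and Preliminaries

### A.1 Basic Notation

We identify the quaternions $\mathbb H$ with $\mathbb R^4$, and the pure quaternions with $\mathbb R^3$. Edge subscripts are often omitted, and $d_i$ is the degree of $i$. On an edge, put $\bar\varphi=(\varphi_i+\varphi_j)/2$. Then

$$
\nabla(\varphi\psi)=\bar\varphi\nabla\psi+\bar\psi\nabla\varphi,\qquad \overline{\varphi\psi}=\bar\varphi\bar\psi+\tfrac14\nabla\varphi\nabla\psi. \tag{8}
$$

For a real circulation $y$, the form $B_y(\varphi,\psi)=\sum_ey\,\bar\varphi\,\nabla\psi$ is therefore antisymmetric. It vanishes if either argument is constant.

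Under Assumption 1, the substitution $q_i\mapsto q_iq_i^{\circ*}$ conjugates the rotation noises and rotates the translation noises. This preserves their laws, so we may assume $q^\circ\equiv1$.

Parametrize $\mathbb U$ by

$$
r=1-\tfrac12|x|^2+x\sqrt{1-|x|^2/4},\qquad x\in\mathbb R^3,\ |x|\le2. \tag{9}
$$

Then $|r-1|=|x|$. Under the vMF law, $x$ has density proportional to $e^{-\kappa|x|^2/2}\sqrt{1-|x|^2/4}$.

### A.2 Cited Results

Below, $\xi$ and $\zeta$ are independent standard Gaussian vectors.

**(R1)** If a probability measure has a log-concave density with respect to a Gaussian measure, the Brenier map from that Gaussian to it is 1-Lipschitz (Caffarelli 2000).

**(R2)** A Lipschitz map $H$ into a finite-dimensional normed space satisfies $\mathbb E\|H(\xi)-\mathbb EH\|\le\frac\pi2\mathbb E\|dH(\xi)\zeta\|$. A real $K$-Lipschitz function of $\xi$ exceeds its mean by $u$ with probability at most $e^{-cu^2/K^2}$ (Pisier 1986).

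**(R3)** For Hermitian $N\times N$ matrices, $\mathbb E\|\sum\zeta_lH_l\|\le(2\log 2N)^{1/2}\|\sum H_l^2\|^{1/2}$ (Tropp 2015).

**(R4)** A locally energy-minimizing $H^1$ map from an open subset of $\mathbb R^3$ to $S^3$ is smooth (Schoen and Uhlenbeck 1984).

**(R5)** On a cube in $\mathbb R^3$, smooth maps are dense among $H^1$ maps into $S^3$ (Bethuel and Zheng 1988). Their construction, by mollification and projection, preserves a constant value near the boundary.

**(R6)** Let $\Phi\ge0$ be bounded on $[r,2r]$, and let $0\le\vartheta<1$. If $\Phi(r_1)\le\vartheta\Phi(r_2)+A(r_2-r_1)^{-2}+B$ for all $r_1<r_2$, then $\Phi(r)\le C(\vartheta)(Ar^{-2}+B)$ (Giaquinta 1983).

**(R7)** Effective resistances in three-dimensional cubic grids with unit conductances are bounded by an absolute constant (Chandra et al. 1989).

## B Proofs for Sections 3 and 4

### B.1 Proof of Lemma 1

The four accelerations of $z_i$ sum to $-3z_i$. Also,

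$$
\sum_h(h-\langle h,z_i\rangle z_i)^*(h-\langle h,z_j\rangle z_j)=2+(\operatorname{Re}W)W.
$$

Hence $\mathcal LW=-3W+2+(\operatorname{Re}W)W$. This is the stated identity, because $1-\operatorname{Re}W=|\nabla z|^2/2$.

For $b\in\mathbb U$ we have $|W-b|^2=2-2\langle W,b\rangle$, and so

$$
\mathcal L|W-b|^2=2\big(|1-b|^2-|W-b|^2\big)+\langle b,W\rangle|\nabla z|^2.
$$

Use $\langle b,W\rangle\le1$ and sum over the edges, first with $b=b_e$ and then with $b=1$. ∎

### B.2 Proof of Theorem 1

**Part 1.** Let $p$ be optimal. The triangle inequality gives

$$
\sqrt{D(z)}\le\sqrt{g(q)}+\sqrt{g(p)}. \tag{10}
$$

By (3), $2(g(q)-g(p))\le(\sqrt{g(q)}+\sqrt{g(p)})^2$. Thus $\sqrt{g(q)}\le3\sqrt{g(p)}$.

**Part 2.** Fix $\gamma\in(0,3/4)$ and a small $\theta>0$. Let $x\in\mathbb U$ and $a\in S^2$ be independent and uniform, and put $y=xe^{\theta a}$. For $z:\mathbb U\to\mathbb U$, consider

$$
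G(z)=\mathbb E|z(y)-z(x)e^{\gamma\theta a}|^2.
$$

The map $z\equiv1$ costs $2-2\cos\gamma\theta$, and the map $z(x)=x$ costs $2-2\cos((1-\gamma)\theta)$. Their ratio tends to $\gamma^2/(1-\gamma)^2$ as $\theta\to0$.

Substitute $z=e^{\epsilon u}$, with $u$ pure. The term linear in $\epsilon$ vanishes, because $a$ is centered and is independent of each of $x$ and $y$ separately. The coefficient of $\epsilon^2$ is

$$
Q(u)=\Delta^2\cos\gamma\theta+2I\sin\gamma\theta,\qquad \Delta^2=\mathbb E|u(y)-u(x)|^2,\qquad I=\mathbb E\,a\cdot(u(x)\times u(y)).
$$

Right translations preserve the spherical harmonics of each degree. Hence $Q$ splits by degree, and it vanishes in degree zero. In degree $k$,

$$
\Delta^2=2\Big(1-\frac{\sin((k+1)\theta)}{(k+1)\sin\theta}\Big)\|u\|_2^2 .
$$

For $k\ge2$ and small $\theta$, this is at least $\frac83\sin^2\theta\,\|u\|_2^2$. Therefore

$$
|I|=\big|\mathbb E(a\times u(x))\cdot(u(y)-u(x))\big|\le\sqrt{2/3}\,\|u\|_2\Delta\le\frac{\Delta^2}{2\sin\theta},
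$$

and $Q(u)\ge(1-\gamma-o(1))\Delta^2$ uniformly in $k\ge2$.

For $k=1$, the map $u$ is linear, so $u(y)=u(x)\cos\theta+u(xa)\sin\theta$. Thus

$$
I=\frac{\sin\theta}3\sum_{h\in\{\mathbf i,\mathbf j,\mathbf k\}}\mathbb E\,h\cdot(u(x)\times u(xh)).
$$

By Cauchy–Schwarz, the $\mathbf i$ term has absolute value at most $\|u_2\|_2^2+\|u_3\|_2^2$, and similarly for the others. Hence $|I|\le\frac23\sin\theta\,\|u\|_2^2$, and

$$
Q(u)\ge\theta^2\big(1-\tfrac43\gamma-o(1)\big)\|u\|_2^2.
$$

For small $\theta$, it follows that $Q$ is positive on every nonconstant $u$.

Now partition $\mathbb U$ into small cells $A_i$ of positive measure. Define weights and measurements by

$$
\kappa_{ij}q_{ij}=\mathbb E\big[e^{\gamma\theta a}\,1_{x\in A_i,\;y\in A_j}\big].
$$

For a fine partition there are no loops. Opposite edges have conjugate measurements and can be merged. On functions constant on cells, $G=g+2(1-\sum\kappa_{ij})$. So $z\equiv1$ is critical for $g$, with Hessian positive definite modulo constants. Consequently the graph is connected and $z\equiv1$ is a local minimizer.

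Since $a$ is a continuous function of $(x,y)$, we have $\sum\kappa_{ij}\to1$ as the mesh tends to zero. The map $z(x)=x$ is uniformly approximated by step functions. Finally, take $\gamma$ near $3/4$, then $\theta$ small, then the mesh fine.

**Part 3.** Use (2). The vector $(\nabla Z)s_j+Z_ia_e$ and its first two derivatives along the test curves have norm at most $C(|s_j||\nabla z|+|a_e|)$. Their $\tau$-weighted squared norms are therefore at most $A=C(cD(z)+f(p,s))$, where $c$ is the constant in the hypothesis.

By stationarity and convexity, $x$ minimizes $f$ for the given $z$. Comparison with $x=0$ gives $f(q,t)\le A$. Cauchy–Schwarz then gives $\mathcal Lf\le CA$. For small $c$, (3) yields

$$
2g(q)\le2g(p)+\tfrac32D(z)+Cf(p,s).
$$

Together with (10), this bounds $g(q)$, then $D(z)$, and then $A$ by $CF(p,s)$. ∎

### B.3 Proof of Lemma 2

**Marked vertices.** Fix $k>0$ and a spanning tree with root $o$, and process the vertices from the leaves upward. The pending set of $i$ consists of $i$ and the pending sets of its unmarked children. Mark $i$ if this set has total degree at least $k$ in $\mathcal G$. Mark $o$ as well.

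The pending sets of marked vertices are disjoint. Hence the number $K$ of marked vertices other than $o$ is at most $2m/k$.

Let $\pi(i)$ be the nearest marked ancestor of $i$, possibly $i$ itself. Each component of the unmarked forest has total degree less than $k$. Its vertices reach their marked ancestor by paths of at most $k$ edges, and different components use disjoint edges. Cauchy–Schwarz gives

$$
\sum_id_i(\varphi_i-\varphi_{\pi(i)})^2\le k^2D(\varphi). \tag{11}
$$

**Parameters.** In the rest of this proof, constants may depend on $\delta$ and $C_0$. Put $\ell=\log(1/\sigma)$. Choose $\theta=C\sqrt\ell$ so that $y^>=y\,1_{|y|>\theta}$ satisfies $\mathbb E\|y^>\|^2\le\sigma^3m$. Put $k=\delta/(6\sigma\theta)$. For small $\sigma$ we have $k\ge1$ and $K\le C\sigma m\sqrt\ell$.

**Decomposition.** We first bound $B=B_y$. Subtracting a constant, assume $\varphi_o=0$ and $|\varphi|\le2$. Cover $[-2,2]$ by closed intervals of length $\sigma$. Classify such functions by the intervals containing their marked values. There are at most $(5/\sigma)^K$ classes, and in each we fix a minimizer of $D$. These representatives are deterministic.

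Let $\varphi'$ represent a class containing $\varphi$. Then $D(\varphi')\le D(\varphi)$, and (11) gives

$$
\|\overline{\varphi-\varphi'}\|\le2k\sqrt{D(\varphi)}+\sigma\sqrt{2m}.
$$

Write $\psi=\psi'+\psi''$, where $\psi'$ is the harmonic extension of the marked values. Both parts have energy at most $D(\psi)$, and $\|\overline{\psi''}\|\le k\sqrt{D(\psi)}$ by (11). By antisymmetry,

$$
B(\varphi,\psi)=B(\varphi-\varphi',\psi)-B(\psi'',\varphi')+B(\varphi',\psi').
$$

Split $y$ at level $\theta$, and use $|\varphi-\varphi'|\le4$ and $|\nabla\varphi'|\le4$ on the support of $y^>$. The first two terms have total absolute value at most

$$
\Big(3\theta k\sqrt{D(\varphi)}+\theta\sigma\sqrt{2m}+4(1+k)\|y^>\|\Big)\sqrt{D(\psi)}.
$$

For fixed $\varphi'$, the last term is a Gaussian linear functional on the $K$-dimensional space of harmonic extensions modulo constants. Its covariance in the norm $\sqrt D$ is at most $4C_0I$. Its norm $G(\varphi')$ therefore satisfies $\mathbb E\exp(G^2/16C_0)\le2^{K/2}$. Summing over representatives and using Jensen's inequality gives $\mathbb E\max G^2\le CK\ell$.

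Consequently,

$$
\sigma|B(\varphi,\psi)|\le\tfrac\delta2\sqrt{D(\varphi)D(\psi)}+Y\sqrt{D(\psi)},\qquad \mathbb EY^2\le C\sigma^3m\ell^{3/2}.
$$

**Remaining terms.** Return to the original $\varphi$, with $|\varphi|\le1$. We have $|\sum\alpha'\bar\varphi\nabla\psi|\le\|\alpha'\|\sqrt{D(\psi)}$ and

$$
\sum|\alpha||\nabla\varphi||\nabla\psi|\le\sigma\theta\sqrt{D(\varphi)D(\psi)}+2\big(\sigma\|y^>\|+\|\alpha'\|\big)\sqrt{D(\psi)}.
$$

Since $\varphi_i=\bar\varphi-\frac12\nabla\varphi$ and $\sigma\theta\le\delta/6$, Young's inequality completes the proof. ∎

### B.4 Proof of Theorem 2

We treat $\tau>0$. For $\tau=0$, delete all translation terms.

Rescale and translate the positions so that $\tau=\kappa$ and $|t_i^\circ|\le\rho_0$, where $\rho_0\le1$ is a small absolute constant. We work with $F/\kappa$, so $D$ has unit weights. For edge functions, write $A\approx B$ if $\mathbb E\|A-B\|^2\le C\sigma^3m$.

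**Step 1: linearization.** We have $t_{ij}=\nabla t^\circ+\sigma\xi'_e$ with $\xi'$ standard Gaussian. Sample the variable $x$ in (9) by rejection, with first proposal $\sigma\xi_e$ for a standard Gaussian $\xi_e$. This proposal is rejected with conditional probability at most $\sigma^2|\xi_e|^2/4$. Since $|r-1-x|\le|x|^2$, we obtain

$$
\mathbb E|r_e-1-\sigma\xi_e|^2\le C\sigma^4,\qquad\mathbb E|r_e-1|^4\le C\sigma^4.
$$

For $u,v:\mathcal V\to\mathbb R^3$, define

$$
T(u,v)_e=(\nabla u,\ \nabla v+2\nabla u\times t_j^\circ).
$$

Then $\|T(u,v)\|^2$ is comparable to $D(u)+D(v)$, and $T$ has rank $6(n-1)$. Decompose

$$
\sigma(\xi,\xi')=T(u^0,v^0)+\sigma(y,y'),
$$

with $(y,y')$ orthogonal to the range of $T$. Orthogonality says that $y'$ and $y+2t_j^\circ\times y'$ are circulations. They are Gaussian with bounded covariance.

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $D$ relative to $\sum d_i\varphi_i^2$. For $k=3m/l$, at most $l$ vertices are marked in (11). The min–max principle gives $\lambda_l\ge(l/3m)^2$.

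Expand $(u^0,v^0)$ in $D$-orthonormal eigenfunctions. The coefficients have covariance at most $C\sigma^2I$. Let $(u,v)$ retain only the modes $l>\sigma m$. Then

$$
T(u,v)\approx T(u^0,v^0),\qquad \mathbb E\sum_id_i(|u_i|^2+|v_i|^2)\le C\sigma^2\sum_{l>\sigma m}\lambda_l^{-1}\le C\sigma m. \tag{12}
$$

Also, $\nabla u$ and $\nabla v$ have variance at most $C\sigma^2$ on each edge.

**Step 2: the reference.** Let $\hat v_i$ be the projection of $v_i$ onto the ball of radius $\rho_0$. Put

$$
p_i=e^{u_i},\qquad s_i=R(p_i)t_i^\circ+\hat v_i,
$$

so that $|s_i|\le2\rho_0$. The residuals are

$$
b-1=p_i(r-1)p_j^*-(\nabla p)p_j^*,\qquad a=\nabla\hat v+(\nabla R(p))t_j^\circ-\sigma R(p_i)\xi'.
$$

They differ from $(r-1)-\nabla u$ and $\nabla v+2\nabla u\times t_j^\circ-\sigma\xi'$, respectively, by at most

$$
C\big(|r-1|+\sigma|\xi'|+|\nabla u|+|\nabla v|\big)\big(|u_i|+|u_j|+|v_i|+|v_j|\big).
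$$

Cauchy–Schwarz, Gaussian fourth moments and (12) show that this error is $\approx0$. The same argument applies to $\sigma(s_j-t_j^\circ)\times y'$. Hence

$$
b-1\approx\sigma y,\qquad a\approx-\sigma y',\qquad \mu:=\operatorname{Im}b-2s_j\times a\approx\sigma(y+2t_j^\circ\times y'). \tag{13}
$$

**Step 3: expansion.** Write $w=\operatorname{Im}W$. We have $\operatorname{Re}W-1=-\frac12|W-1|^2$ and

$$
R(W)s-s=2w\times s+2(\operatorname{Re}W-1)\,w\times s+2w\times(w\times s).
$$

Substitution in (2) gives the exact identity

$$
\begin{aligned}
\frac{F(q,t)-F(p,s)}\kappa={}&D(z)+\sum_e|\nabla x+(\nabla Z)s_j|^2\\
&-2\sum_e\mu\cdot w+2\sum_e\langle Z_ia,\nabla x\rangle+\sum_eN_e(W-1),
\end{aligned} \tag{14}
$$

where $N_e$ is a quadratic form with coefficients $O(|b-1|+|a|)$.

Put $\mathcal D=D(z)+D(x)$. By (13), Lemma 2 applies to each component of $\mu$ and $a$. It also applies, with zero Gaussian part, to $\operatorname{Re}b-1$. Note that $w=\operatorname{Im}(z_i^*\nabla z)$ and $|\operatorname{Im}b|\le|\mu|+4|a|$. Thus, for any fixed smooth matrix function $\Theta$ on $\mathbb U$, each of

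$$
\Big|\sum\mu\cdot w\Big|,\qquad\Big|\sum\langle\Theta(z_i)a,\nabla x\rangle\Big|,\qquad\sum(|b-1|+|a|)|\nabla z|^2 \tag{15}
$$

is at most $C\delta\mathcal D+X$, simultaneously for all $(z,x)$. Here and below, $X$ may grow by constant factors, and $\mathbb EX\le C(\delta,\rho_0)\sigma^3m\log^{3/2}(1/\sigma)$. The constants multiplying $\mathcal D$ do not depend on $\delta$ or $\rho_0$. For small $\delta$ and $\rho_0$, (14) gives

$$
\tfrac12\mathcal D-X\le\frac{F(q,t)-F(p,s)}\kappa\le2\mathcal D+X. \tag{16}
$$

**Step 4: second-order critical points.** Apply $\mathcal L$ to (14). The first term contributes at most $-D(z)$, and the second at most $C\rho_0\mathcal D$. The other contributions are bounded by expressions of the form (15). Indeed, $\mathcal Lw=-2w+O(|\nabla z|^2)$, the matrix $\mathcal LZ_i$ is a smooth function of $z_i$, and the first two derivatives of $W$ along each test curve are $O(|\nabla z|)$. At an SOCP, therefore,

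$$
D(z)\le C(\rho_0+\delta)\mathcal D+X.
$$

Stationarity in the direction $x$ gives $\sum\langle\nabla x+(\nabla Z)s_j+Z_ia,\nabla x\rangle=0$, so the same bound holds for $D(x)$. Fixing $\rho_0$ and $\delta$ small, we obtain $\mathcal D\le CX$ at every SOCP.

Now (16) proves (4). The sum (5), taken between $(q,t)$ and $(p,s)$, equals $\kappa$ times the first two terms on the right of (14). It is thus at most $C\kappa X$, and the triangle inequality proves the claim for pairs.

Finally, $|F^*-F(p,s)|\le\kappa X$ by (16). By (13) and Cauchy–Schwarz,

$$
\mathbb EF(p,s)=\mathbb E\|(y,y')\|^2+O(m\sqrt\sigma)=6(m-n+1)+O(m\sqrt\sigma).\qquad∎
$$

### B.5 Proof of Lemma 3

Fix a small absolute constant $\delta$ and a root $o$.

**Step 1: Gaussian coordinates.** Condition on the event that $|r_e-1|\le\delta$ for all $e$. By (9), its complement has probability at most $Cn^2e^{-c/\eta}$.

By (R1) and (9), we can then write $r_e=\Phi_e(\xi_e)$, where the $\xi_e\in\mathbb R^3$ are independent standard Gaussians and $\Phi_e$ is $C\kappa_e^{-1/2}$-Lipschitz. The Brenier map between radial measures is radial. Hence $\Phi_e(0)=1$, and $\Phi_e$ commutes with conjugation by unit quaternions.

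**Step 2: good critical points.** For $p\in\mathbb U^n$, put $J_e=\kappa_e\operatorname{Im}b_e$. From (2),

$$
g(zp)-g(p)=\sum\kappa_e(\operatorname{Re}b)|\nabla z|^2-2\sum J\cdot\operatorname{Im}(\bar z^{\,*}\nabla z). \tag{17}
$$

In particular, $p$ is critical exactly when $J$ is a circulation.

Let $(\varphi_k)$ be a $D$-orthonormal basis of the real functions vanishing at $o$. The variational formula for effective resistance gives

$$
\sum_k\varphi_k(i)^2\le R_{\rm eff}. \tag{18}
$$

For a critical $p$, form a block-diagonal Hermitian matrix $M$ as follows. For each component $\alpha=1,2,3$, it has the block $\sqrt{-1}\,[B_{J^\alpha}(\varphi_k,\varphi_l)]_{kl}$ and the $n$ scalar blocks $(\operatorname{Im}p_i)^\alpha$. Its size is at most $6n$.

Call a critical point *good* if $p_o=1$, all $\operatorname{Re}p_i>0$, and $\|M\|<\delta$. At a good point, $|b_e-1|\le C\delta$, and the last sum in (17) has absolute value at most $C\delta D(z)$. Thus (6) holds when $\delta$ is small. In particular, a good point is unique, and its Hessian is nondegenerate once $p_o$ is fixed.

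Let $\Omega$ be the set of $\xi$ that have a good point. It contains $0$, where $M=0$. By the implicit function theorem, $\Omega$ is open, and $p$ and $M$ are locally Lipschitz on it. By compactness of $\mathbb U^n$, we have $\|M\|\to\delta$ on approaching any boundary point of $\Omega$. It remains to show that $\Omega$ has high probability.

**Step 3: derivative bound.** Fix a point of differentiability in $\Omega$. Let a dot denote the derivative in a direction $\zeta$, and write $\dot p_i=u_ip_i$, with $u_o=0$. Differentiating $b=p_irp_j^*$ gives

$$
\dot J=\kappa_e\gamma+2\bar u\times J,\qquad \gamma=\operatorname{Im}(p_i\dot rp_j^*)-(\operatorname{Re}b)\nabla u. \tag{19}
$$

Since $\dot J$ is a circulation, $\sum\dot J\cdot\nabla u=0$. Goodness gives $|\sum(\bar u\times J)\cdot\nabla u|\le C\delta D(u)$, while $\sum\kappa_e|\dot r|^2\le C|\zeta|^2$. Therefore

$$
D(u)+\sum\kappa_e|\gamma|^2\le C|\zeta|^2.
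$$

Both $u$ and $\gamma$ are linear in $\zeta$. Taking $\zeta$ standard Gaussian, we deduce for every fixed real edge function $h$ that

$$
\mathbb E_\zeta\Big|\sum\kappa_e\gamma h\Big|^2+\mathbb E_\zeta\Big|\sum\kappa_e(\nabla u)h\Big|^2\le C\sum\kappa_eh^2,\qquad\mathbb E_\zeta|u_i|^2\le CR_{\rm eff}. \tag{20}
$$

We claim that

$$
\mathbb E_\zeta\dot M^2\preceq CR_{\rm eff}\,I. \tag{21}
$$

The scalar blocks are covered by (20). For the other blocks, fix $\psi$ with $D(\psi)=1$. We must bound $\mathbb E_\zeta\sum_kB_{\dot J^\alpha}(\varphi_k,\psi)^2$.

By (18) and (20), the term $\kappa_e\gamma$ in (19) contributes at most

$$
C\sum_k\sum_e\kappa_e\bar\varphi_k^2(\nabla\psi)^2\le CR_{\rm eff}.
$$

The cross product contributes expressions $\sum J\bar u\bar\varphi_k\nabla\psi$, where $J$ and $u$ now denote scalar components. By goodness, $B_J(\cdot,\psi)=D(\cdot,\psi_1)$ for some $\psi_1$ with $D(\psi_1)\le\delta^2$. By (8), each such expression equals

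$$
\sum\kappa_e\bar\varphi_k\nabla u\nabla\psi_1+\sum\kappa_e\nabla\varphi_k\Big(\bar u\nabla\psi_1-\frac{J}{4\kappa_e}\nabla u\nabla\psi\Big).
$$

The first sum is bounded in the same way as the $\gamma$ term. For the second, apply Bessel's inequality in $k$, and then use $|J|\le\kappa_e$ and $\mathbb E_\zeta|u_i|^2\le CR_{\rm eff}$. This proves (21).

**Step 4: concentration and continuity.** Define $\nu=\min(\|M\|,\delta/2)$ on $\Omega$, and $\nu=\delta/2$ elsewhere. This function is constant near $\partial\Omega$. Since $\|\dot M\|\le|\zeta|\,\|\mathbb E_\zeta\dot M^2\|^{1/2}$, it is $C\sqrt{R_{\rm eff}}$-Lipschitz.

Put $\tilde M=\min(1,2-4\nu/\delta)M$, extended by zero outside $\Omega$. Conjugating all the noise by $\mathbf i$, $\mathbf j$ or $\mathbf k$ preserves $\Omega$ and $\nu$, and reverses the signs of two of the three components of $M$. Hence $\mathbb E\tilde M(\lambda\xi)=0$ for $0\le\lambda\le1$.

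On $\Omega$, the derivative of $\tilde M$ has norm at most $\|\dot M\|+2|\dot\nu|$. By (R2), (R3) and (21),

$$
\mathbb E\|\tilde M(\lambda\xi)\|\le C\sqrt{R_{\rm eff}\log n}.
$$

The function $A(\lambda)=\mathbb E\nu(\lambda\xi)$ is continuous, and $A(0)=0$. Whenever $A(\lambda)\le\delta/8$, (R2) gives $\mathbb P(\nu>\delta/4)\le e^{-c/R_{\rm eff}}$. Since $\nu=\|\tilde M\|$ on $\{\nu\le\delta/4\}$, it then follows that

$$
A(\lambda)\le C\sqrt{R_{\rm eff}\log n}+e^{-c/R_{\rm eff}}<\delta/16.
$$

By continuity, $A(1)<\delta/16$. Applying (R2) once more gives $\mathbb P(\xi\notin\Omega)\le e^{-c/R_{\rm eff}}$. Add the probability discarded in Step 1 and decrease $c$. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 4

First take $\omega=0$. By compactness of $\mathbb U^\Lambda$ and Fatou's lemma, $E_0$ attains its minimum on every nonempty closed set. We show that no global minimizer has $\chi=0$.

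**The core.** Put $\hat x=x/|x|$. On functions from the core to $\mathbb H$, define the symmetric operator $(Aq)_y=\sum_{x\sim y}q_xr^0_{xy}$. The core edges cost $24-\langle q,Aq\rangle$.

Within the core, $\sum_{x\sim y}x=y$ and $r^0_{xy}=\frac3{2\sqrt2}(\hat x^*\hat y-\frac13)$. It follows that $A1=0$ and $A\hat x=2\sqrt2\,\hat x$.

The operator $A$ commutes with left multiplication, so its spectrum consists of eight real numbers, each repeated four times. Their squares sum to 24, and they are symmetric about zero because the core is bipartite. Apart from one pair $\pm2\sqrt2$, they are therefore at most 2 in absolute value.

If $q$ has mean $a$ on the core, its core cost is consequently at least

$$
24-16\sqrt2\,(1-|a|^2), \tag{22}
$$

with equality exactly when $q_x=a+b\hat x$ on the core for some $b\in\mathbb H$.

**Symmetrization.** Let $P(x)=6^{-1/2}(q(\pi x))_\pi\in\mathbb R^{24}$, where $\pi$ runs over the coordinate permutations. Outside the core edges, $P$ has the same energy as $q$. Write $P=\sum_{S\subseteq\{1,2,3\}}P_S$, with $P_S$ odd in the coordinates in $S$ and even in the others. Then $\sum_S|P_S(x)|^2=1$.

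Define $q^\sharp:\Lambda\to\mathbb U$ by its components

$$
q_0^\sharp=|P_\emptyset|,\qquad q_k^\sharp=\operatorname{sign}(x_k)\Big(\sum_{S\ni k}\frac{|P_S|^2}{|S|}\Big)^{1/2},\quad k=1,2,3.
$$

Average $|\nabla P|^2$ over the coordinate reflections of an edge. For an edge inside an octant, the result is $\sum_S|\nabla P_S|^2\ge|\nabla q^\sharp|^2$, by the reverse triangle inequality. For an edge crossing the plane $x_k=0$, it is $4\sum_{S\ni k}|P_S|^2\ge|\nabla q^\sharp|^2$. So the cost outside the core edges does not increase.

On the core, $q^\sharp=|a|+\sqrt{1-|a|^2}\,\hat x$, which attains (22). Thus, if $q$ is a global minimizer, so is $q^\sharp$, and $q_x=a+b\hat x$ on the core. Unit length at all eight vertices forces $b^*a$ to be real. Up to a left factor,

$$
q_x=\cos\alpha+\hat x\sin\alpha\ \text{ on the core},\qquad\chi(q)=8\sqrt3\cos\alpha\sin\alpha.
$$

**The case $\sin\alpha=0$.** Then $E_0(q)\ge24$. Let $u=\hat x$ at each core vertex $x$, let $u=\hat x/5$ at its three outer neighbors, and let $u=0$ elsewhere. Counting edges gives

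$$
E_0(e^{\epsilon u})=24+\epsilon^2\Big(-16\sqrt2+24\cdot\tfrac{16}{25}+72\cdot\tfrac1{25}+24\cdot\tfrac4{75}\Big)+o(\epsilon^2).
$$

The coefficient is $19.52-16\sqrt2<0$, contradicting minimality.

**The case $\cos\alpha=0$.** Then $q^\sharp=\hat x$ on the core, and $\operatorname{Re}q^\sharp\ge0$ everywhere. Stationarity at $y$ says that $\sum_{x\sim y}q_x^\sharp r_{xy}$, summed over all six neighbors, is a real multiple of $q_y^\sharp$. The core edges contribute no real part to this sum.

Hence the zeros of $\operatorname{Re}q^\sharp$ propagate from the core to all of $\Lambda$. This makes $q^\sharp$ an odd map of unit length. The Poincaré inequality gives $D(q^\sharp;Q_r)\ge cr$, contradicting finite cost.

**Tilting.** We have shown that $\min_{\chi=0}E_0>E^*:=\min E_0$. The map $q(x)\mapsto q(-x)$ preserves $E_0$ and reverses $\chi$, so there are minimizers of both signs. Uniformly in $q$, we have $E_\omega=E_0-2\omega\chi+O(\omega^2)$. For small $\omega>0$, this gives

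$$
e_+\le E^*-c\omega,\qquad E^*-C\omega^2\le e_-\le E^*+C\omega,\qquad e_0\ge E^*+c.\qquad∎
$$

### C.2 Proof of Lemma 5

We adapt the projection and blow-up method of Hardt, Kinderlehrer and Lin (1988) to the lattice.

**Projection.** Let $v$ map a finite set $A\subset\Lambda$ into the closed unit ball of $\mathbb H$. We claim that there is $\tilde v:A\to\mathbb U$ with

$$
\tilde v=v\ \text{ wherever }|v|=1,\qquad D(\tilde v;A)\le CD(v;A). \tag{23}
$$

For $|a|\le\frac12$, let $\pi_a(y)$ be the point where the ray from $a$ through $y$ meets $\mathbb U$. Then $|\pi_a(y)-\pi_a(y')|\le C|y-y'|/|y-a|$. The average of $|y-a|^{-2}$ over this four-dimensional ball is bounded. Hence $\tilde v=\pi_a\circ v$ satisfies (23) for some $a$.

**Caccioppoli inequality.** Let $r\le r_1<r_2\le2r\le L$ and $|a|\le1$. Put $\Phi(r)=D(q;Q_r)$ and $S=\sum_{Q_{2r}}|q-a|^2$.

If $r_2-r_1>2$, interpolate between $a$ on $Q_{r_1}$ and $q$ outside $Q_{r_2-1}$, and apply (23). The hypothesis gives

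$$
\Phi(r_1)\le C\big(\Phi(r_2)-\Phi(r_1)\big)+C(r_2-r_1)^{-2}S+C.
$$

This also holds if $r_2-r_1\le2$, because $\Phi(r_1)\le12S$. Rearranging and applying (R6), we obtain

$$
\Phi(r)\le Cr^{-2}\sum_{Q_{2r}}|q-a|^2+C. \tag{24}
$$

In particular, $\Phi(r)\le Cr$ for $1\le r\le L/2$.

**Decay.** We claim that there is an absolute $K\ge2$ with the following property. If $2r\le L$ and $\Phi(r)\ge K$, then $\Phi(\theta r)\le\theta^2\Phi(r)$ for some $\theta\in[1/K,1/2]$.

Otherwise, take counterexamples $(q_k,r_k)$ for $K=k$, with energies $\Phi_k\to\infty$. Then $r_k\to\infty$, and $\epsilon_k^2=\Phi_k/r_k$ is bounded. Let $a_k$ be the mean of $q_k$ on $Q_{r_k}$, and interpolate

$$
v_k(x)=\big(q_k(r_kx)-a_k\big)/\epsilon_k
$$

trilinearly. These maps are bounded in $H^1((-\frac12,\frac12)^3)$. Along a subsequence, $v_k\to v$ weakly in $H^1$ and strongly in $L^2$, while $a_k\to a$ and $\epsilon_k\to\epsilon$. The limit $u=a+\epsilon v$ takes values in $\mathbb U$.

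For a $\mathbb U$-valued $h$, each edge $(x,y)$ satisfies

$$
|\nabla(hq)|^2-|\nabla q|^2=|\nabla h|^2+2\langle h_x^*\nabla h,(\nabla q)q_y^*\rangle. \tag{25}
$$

The right side is affine in $\nabla q$, so it passes to the limit.

Suppose that $\epsilon>0$. Use $h(x/r_k)$, with $h$ smooth and equal to 1 near the boundary. Sum (25) and divide by $r_k$. The hypothesis yields $\int|\nabla(hu)|^2\ge\int|\nabla u|^2$. By (R5), this extends to $H^1$ maps $h$ equal to 1 near the boundary. Every competitor $u'$ equals $hu$ for $h=u'u^*$. Thus $u$ is locally minimizing, and $v$ is smooth by (R4).

Suppose that $\epsilon=0$. Use $h=\exp(\epsilon_k\phi(x/r_k))$, with $\phi$ pure, smooth and compactly supported. Dividing by $\Phi_k$ gives

$$
\int|\nabla\phi|^2+2\langle\nabla\phi,(\nabla v)a^*\rangle\ge0.
$$

Hence $\operatorname{Im}(va^*)$ is harmonic. The identity $\operatorname{Re}((\nabla q)q_y^*)=\frac12|\nabla q|^2$ shows in the limit that $\operatorname{Re}(va^*)$ is constant. Again $v$ is smooth.

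In both cases, apply (24) at radius $\theta r_k$, taking for $a$ the mean on $Q_{2\theta r_k}$. For small fixed $\theta$,

$$
\limsup_k\frac{D(q_k;Q_{\theta r_k})}{\Phi_k}\le C(v)\theta^3<\theta^2,
$$

which is a contradiction.

**Iteration.** Start at $r=L/2$ and apply the claim until $\Phi(r)<K$. Every radius visited satisfies $\Phi(r)\le Cr^2/L$. A step is therefore taken only when $r\ge c\sqrt L$, and it divides $r$ by at most $K$. ∎

### C.3 Proof of Theorem 4

**Part 1.** This follows from Theorem 3 and (R7).

**Part 2.** Since $\Gamma\le12\kappa n$, we may assume that $\kappa$ is large. Put $\ell=\lfloor e^{c\kappa}\rfloor$, with $c$ small. Partition the grid into boxes with sides between $\ell$ and $2\ell$. If the side of the grid is less than $\ell$, use a single box.

Each box is covered by a bounded number of overlapping cubes, so its effective resistances are at most $C/\kappa$. By Lemma 3, each box $B$ has a reference $p$ satisfying (6) on $B$, except with probability $e^{-c\kappa}$.

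At an SOCP $q$, apply the test of Section 3.2 only to the vertices of such a box. An edge leaving $B$ has one moving endpoint and contributes at most $3\kappa$. Writing $g_B$ and $D_B$ for sums inside $B$, we get

$$
2\big(g_B(q)-g_B(p)\big)\le D_B(z)+3\kappa|\partial B|.
$$

With (6), this gives $g_B(q)-\min g_B\le\frac92\kappa|\partial B|$.

Every edge costs at most $4\kappa$, and $g^*\ge\sum_B\min g_B$. Adding the cut edges and the exceptional boxes gives $\mathbb E\Gamma\le C\kappa n(\ell^{-1}+e^{-c\kappa})$. This proves the claim after decreasing $c$.

**Part 3.** We use unit weights, which divides $g$ by $\kappa$. Fix $\omega$ as in Lemma 4, and put $\gamma=\frac13\min(1,\,e_--e_+,\,e_0-e_-)$.

*Surgery.* Fix a small $\delta>0$, and let $q$ satisfy the hypothesis of Lemma 5 with $L$ large. Between the radii $L^{1/4}$ and $c\sqrt L$ there are at least $c\log L$ disjoint annuli $A=Q_{4r}\setminus Q_r$. By Lemma 5, one of them has $D(q;A)\le\delta$. The Poincaré inequality on $A$ gives $a\in\mathbb U$ with $\sum_A|q-a|^2\le Cr^2\delta$.

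Interpolate between $q$ and $a$ and apply (23). This gives two maps with energy at most $C\delta$ on $A$:

- $q^{\rm in}$ equals $q$ on $Q_{2r}$ and $a$ outside $Q_{3r}$;
- $q^{\rm out}$ equals $a$ on $Q_{2r}$ and $q$ outside $Q_{3r}$.

Then $\chi(q^{\rm in})=\chi(q)$, and

$$
E_\omega(q^{\rm in})+D(q^{\rm out};Q_L)\le E_\omega(q;Q_L)+C\delta.
$$

The same truncation applies to any map of finite cost on $\Lambda$. So there are maps $p^\pm$, equal to 1 outside a finite set, with $\pm\chi(p^\pm)>0$ and $E_\omega(p^\pm)\le e_\pm+\delta$. For large $L$, this finite set lies in $Q_r$. The product $q^{\rm out}p^\pm$ then has $\chi$ of sign $\pm$, agrees with $q$ near the boundary, and satisfies

$$
E_\omega(q^{\rm out}p^\pm;Q_L)\le E_\omega(q;Q_L)-E_\omega(q^{\rm in})+e_\pm+C\delta.
$$

Fix $\delta$ with $C\delta\le\gamma$, and then fix $L$. We obtain two operations, each of which lowers the cost by at least $2\gamma$:

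- (a) if $\chi(q)=0$, change $\chi$ to either sign;
- (b) if $\chi(q)<0$, make $\chi$ positive.

*Traps.* Call a translate of $Q_L$ in the grid a *trap* if each of its measurements is within a small absolute distance of the pattern (7). Choose this distance so that the cost in the box differs from $E_\omega(\cdot\,;Q_L)$ by at most $\gamma/2$ for every configuration.

The vMF density relative to the uniform law is at least $e^{-2\kappa}$, so a box is a trap with probability at least $e^{-C_1\kappa}$. The grid contains at least $cn$ disjoint boxes, which are independent. By the Chernoff bound, if the constant $C$ in the theorem is large enough, at least $N/\gamma$ of them are traps with probability at least $1-e^{-N}$.

For a sign vector $s$ indexed by these traps, let $q^s$ minimize the total cost over the nonempty compact set

$$
\{q:s_T\chi_T(q)\ge0\text{ for every trap }T\}.
$$

A competitor that changes $q^s$ inside one trap becomes feasible when its core values are reset to those of $q^s$. Only 36 edges touch the core, twelve of them lie inside it, and each costs at most 4. Hence $q^s$ satisfies the hypothesis of Lemma 5 in each trap, with additive constant $144+48+\gamma<200$.

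Operation (a) lowers the actual cost by at least $\gamma$ and does not affect the other traps. Therefore $\chi_T(q^s)\ne0$ for all $T$. No constraint is active, so $q^s$ is an unconstrained local minimizer. Different sign vectors give inequivalent minimizers, because $\chi_T$ is invariant under a common left factor.

By (b), changing one sign from minus to plus lowers the constrained minimum by at least $\gamma$. Restoring the factor $\kappa\ge1$, the minimizer with all signs negative costs at least $g^*+N$. ∎
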